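\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rex}{R^{\mathrm{exact}}}
\newcommand{\Rbit}{R^{\mathrm{bit}}}
\DeclareMathOperator{\tr}{tr}

\title{A Cube-Root Law for Small Losses in\\ Bandit Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit PCA in dimension $d$ against an adaptive adversary, when the losses are positive semidefinite and some action has total loss at most $B$. Kot{\l}owski and Neu proved a regret bound of $O(d^{3/2}\sqrt{B\log T}+d^3\log T)$, which is vacuous for horizons $T\le d^3$. We show that throughout this range the minimax regret is $\min\{T,\ d\sqrt T+d(BT)^{1/3}\}$, up to a factor $O(\log d)$. In particular, the regret is $\Omega(d^{5/2}+d^2B^{1/3})$ whenever $B\le d^3\le T$. Consequently, the exponent $3$ in their bound cannot be lowered without raising the exponent $3/2$. When the learner sees only a Bernoulli sample of its loss, we determine the minimax regret for all $T$ and $B$ up to logarithmic factors. In that model the term $d^3\log T$ is optimal up to a constant for $d^5\le T\le e^{cd}$, even if the best action has zero loss.
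\end{abstract}

\section{Introduction}

A receiver with $d$ antennas wants to steer away from interference. In each round it picks a unit vector $w_t$ of weights and measures a single number, the interference power $w_t^\top L_tw_t$. The covariance matrix $L_t$ is controlled by an adversary. If some fixed direction is almost free of interference, how much interference must the receiver absorb?

This is the bandit PCA problem of Kot{\l}owski and Neu \cite{KN}, with positive semidefinite losses and a bound $B$ on the total loss of the best action. Their algorithm guarantees the \emph{first-order} regret bound
\begin{equation}\label{eq:KN}
O\bigl(d^{3/2}\sqrt{B\log T}+d^3\log T\bigr).
\end{equation}
The recent minimax lower bound of Blanchard, Ostrovskii and Saha \cite{BOS} implies that \eqref{eq:KN} is nearly optimal for $B\ge d^3$. For smaller $B$, the upper bound stays at $\widetilde O(d^3)$ while their lower bound falls to $\widetilde\Omega(B)$. To our knowledge, even a guarantee of $\widetilde O(d^{3/2}\sqrt B+d^2)$ had not been ruled out.

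We show that small losses are governed by a different rate,
\[
\Psi(T,B)=\min\bigl\{T,\ d\sqrt T+d\,(BT)^{1/3}\bigr\}.
\]
For all $B\le T\le d^3$, the minimax regret lies between $c\,\Psi$ and $C\,\Psi\log d$. At $T=d^3$ it is therefore $\widetilde\Theta(d^{5/2}+d^2B^{1/3})$. No expression of the usual first-order form $a(d)\sqrt B+b(d)$ matches this function, and it follows that the additive term of \eqref{eq:KN} cannot be replaced by $d^{3-\varepsilon}$. We also treat one-bit feedback, as produced by a two-outcome quantum measurement, and there we obtain the minimax rate at every horizon.

The lower bound combines two kinds of rounds. \emph{Common} rounds charge the learner for leaving a hidden subspace, which takes about $d^3$ rounds to learn. \emph{Rare} rounds occur with probability $p$ and charge it for missing a hidden vector inside that subspace. A learner that never finds the vector pays $pT$. The rare losses are built so that they reveal nothing about the vector unless the learner explores a part of the subspace that it does not yet know. Since the learner cannot predict which rounds are rare, $k$ nats of information cost it $kd^2/p$. Finally, the adversary can stop the learner from exploiting its first $k$ nats, at a price of $pTk/d$ in budget. Solving $pT=kd^2/p$ and $pTk/d=B$ gives $d(BT)^{1/3}$, while $k=1$ needs no budget and gives $d\sqrt T$.

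The matching algorithm runs stochastic gradient descent on a $d\times k$ matrix, with random restarts. The rank $k$ plays the same role as in the lower bound: it raises the cost of estimation to $d\sqrt{kT}$ and lowers the damage done by the budget to $dB/k$.

\subsection{Related work}

First-order bounds of square-root form are optimal for full-information online PCA \cite{NKW} and, up to logarithms, for multi-armed bandits \cite{GL}. Stochastic bandit phase retrieval with additive noise has regret $\widetilde\Theta(d\sqrt T)$ \cite{LH}. That lower bound does not apply when $B=0$, because the best action is then observed without noise. Lumbreras and Tomamichel \cite{LT} study one-bit feedback for a fixed loss $I-uu^*$ over the complex field, and obtain regret $O(d^3\log^2T)$.

Our lower bound borrows from two recent papers. Blanchard et al.\ \cite{BOS} use an adversary that revises a hidden subspace in response to the learner's actions. Rajaraman and Han \cite{RH}, in a lower bound for stochastic bandit convex optimization, hide a target behind the graph of a random linear map. They separate learned from unlearned directions using posterior Fisher information matrices; see also \cite{HG}, which uses a truncated Gaussian prior as we do. We take these ideas from them. Our setting has no additive noise, and it requires quadratic losses that nearly vanish at a common point. The new ingredients are the rare losses, their oblique dependence on the hidden vector, and the exchange of budget for information.

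Our algorithm is a block version of Oja's rule \cite{Oja} with a one-point gradient estimate \cite{FKM}. Garber \cite{Gar} analyzed Oja's rule with full information for matrices that share eigenvectors. Our sampling distribution is known in quantum information as the Scrooge ensemble \cite{JRW}.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive universal constants that may change from line to line. A tilde hides powers of $\log(dT)$.

\section{Preliminaries}

Let $d,T\ge2$ and $0\le B\le T$. Each round $t=1,\dots,T$ has three steps:
\begin{enumerate}
\item the learner chooses a unit vector $w_t\in\real^d$, possibly at random;
\item the environment, knowing the past but not $w_t$, chooses a possibly random matrix $0\preceq L_t\preceq I$;
\item the learner suffers $\ell_t=w_t^\top L_tw_t$ and observes $o_t$.
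\end{enumerate}
Under \emph{exact feedback}, which is the model of \cite{KN}, $o_t=\ell_t$. Under \emph{one-bit feedback}, $o_t\sim\mathrm{Bernoulli}(\ell_t)$. As in \cite{KN,BOS},
\[
\mathrm{regret}_T=\max_{\|u\|=1}\E\sum_{t=1}^T\bigl(\ell_t-u^\top L_tu\bigr).
\]
An environment has \emph{budget} $B$ if some fixed unit vector $u$ satisfies $\E\sum_tu^\top L_tu\le B$ against every learner. In our lower bounds this inequality holds surely. Let $\Rex(T,B)$ and $\Rbit(T,B)$ be the minimax regrets over such environments, for learners that know $T$ and $B$. Both are nondecreasing in each argument. Also $\Rex\le\Rbit\le T$, since a learner with exact feedback can draw the bits itself.

We use two known results to complete the picture. Theorems \ref{thm:upper} and \ref{thm:lower} do not depend on them.
\begin{itemize}
\item[(F1)] For $\eta\le1/(2d)$, the dense sampling algorithm of \cite[Theorem 3]{KN} has regret at most $\eta^{-1}d\log T+\eta(d^2+1)\sum_t\E o_t^2+2$. Tuning $\eta$ gives \eqref{eq:KN} \cite[Corollary 5]{KN}. This is stated there for exact feedback. The proof uses only that $|o_t|\le1$ and that the loss estimate, which is linear in $o_t$, is unbiased. Since $\E o_t^2\le\E\ell_t$ in both models, \eqref{eq:KN} also bounds $\Rbit$.
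\item[(F2)] $\Rex(T,T)\ge c\min\{T,\,d^{3/2}\sqrt{T/\log(ed)}\}/\log(eT)$. This is \cite[Theorem 2]{BOS} with rank $d$ and gain matrices $I-L_t$.
\end{itemize}

\section{Algorithm and main results}

The algorithm has a rank $k\in\{1,\dots,d\}$, an exploration rate $\gamma\in(0,1]$ and a learning rate $\eta>0$. A \emph{fresh} matrix is a uniformly random $d\times k$ matrix with orthonormal columns.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Low-rank gradient descent with restarts}

Let $V_1$ be fresh. For $t=1,\dots,T$:
\begin{enumerate}
\item Set $\nu_t=\|V_t\|_F^2$ and $v(g,h)=V_tg/\sqrt{\nu_t}+\sqrt{\gamma/d}\;h$.
\item Draw $(g_t,h_t)\in\real^k\times\real^d$ with density $\|v(g,h)\|^2/(1+\gamma)$ relative to the standard Gaussian measure.
\item Play $w_t=v(g_t,h_t)/\|v(g_t,h_t)\|$ and observe $o_t$.
\item Set $\Gamma_t=\frac{1+\gamma}{2}\sqrt{d\nu_t/\gamma}\;o_t\,h_tg_t^\top$ and $V_t^+=V_t-\eta\Gamma_t$.
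\item If $\|V_t^+\|_F^2\ge k/(16d)$, set $V_{t+1}=V_t^+$. Otherwise \emph{restart}: let $V_{t+1}$ be fresh.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Size-biased sampling}

The factor $\|v\|^2$ in the sampling density cancels the normalization of the action. This makes $\Gamma_t$ an unbiased gradient estimate whose second moments scale with the learner's loss. When analyzing the algorithm, we let $\E_t$ condition on the past, $V_t$ and $L_t$. The next lemma is proved in Appendix \ref{app:est}.

\begin{lemma}\label{lem:est}
Let $\lambda_t=\tr(V_t^\top L_tV_t)/\nu_t+\gamma\tr(L_t)/d$. In both feedback models, $\E_t\ell_t\le\lambda_t$ and $\E_t\Gamma_t=L_tV_t$. For matrices $A,A'$ fixed before the draw of $(g_t,h_t)$,
\[
\E_t\|A\Gamma_tA'\|_F^2\le\frac{3d\nu_t\lambda_t}{\gamma}\,\|A\|_F^2\|A'\|_F^2.
\]
\end{lemma}

\subsection{Upper bound on the regret}

\begin{theorem}\label{thm:upper}
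Suppose $kd^2\le T$, and set $\gamma=d\sqrt{k/T}$ and $\eta=\gamma/(1200kd^2)$. In both feedback models, against any environment with budget $B$, Algorithm 1 satisfies
\[
\mathrm{regret}_T\le\E\sum_{t=1}^T\ell_t\le C\Bigl(d\sqrt{kT}+\frac{dB}{k}\Bigr)\log d.
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
If $B\le d^3$, then $\Rbit(T,B)\le C\,\Psi(T,B)\log d$.
\end{corollary}
\begin{proof}
Take $k=\max\{1,\lceil(B^2/T)^{1/3}\rceil\}$, which is at most $d$. Both $d\sqrt{kT}$ and $dB/k$ are at most $d\sqrt T+d(BT)^{1/3}$. If $kd^2>T$, then $T\le d\sqrt{kT}$ and the trivial bound $T$ suffices. Otherwise combine the trivial bound with Theorem \ref{thm:upper}.
\end{proof}

\subsection{Lower bounds on the regret}

\begin{theorem}\label{thm:lower}
Let $B\le d^3$. Then:
\begin{enumerate}
\item[(i)] $\Rex(T,B)\ge c\,\Psi(\min\{T,d^3\},B)$;
\item[(ii)] $\Rbit(T,B)\ge c\min\{\Psi(T,B),\,d^3\}$;
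\item[(iii)] $\Rbit(T,0)\ge c\,d^3\log T$ whenever $d^5\le T\le e^{cd}$.
\end{enumerate}
\end{theorem}

Part (iii) matches \eqref{eq:KN} up to a constant. The other two parts give the minimax rates.

\begin{corollary}\label{cor:minimax}
If $T\le d^3$, then $c\,\Psi\le\Rex\le\Rbit\le C\,\Psi\log d$. For all $T$ and $B$,
\[
\Rbit(T,B)=\widetilde\Theta\Bigl(\min\bigl\{T,\ \ d\sqrt T+d(BT)^{1/3},\ \ d^3+d^{3/2}\sqrt B\bigr\}\Bigr).
\]
The same formula holds for $\Rex$ if $T\le d^3$ or $B\ge d^3$.
\end{corollary}
\begin{proof}
For $B\le d^3$, combine Corollary \ref{cor:upper}, Theorem \ref{thm:lower} and (F1). For $B\ge d^3$ the minimum is of order $d^{3/2}\sqrt B$, and we use (F1) together with (F2) at horizon $\lfloor B\rfloor$.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Suppose that $\Rex(T,B)=\widetilde O(d^a\sqrt B+d^b)$ for all $d,T,B$, with $b<3$. Then $b\ge5/2$ and $a\ge3-b/2>3/2$.
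\end{corollary}
\begin{proof}
At $T=d^3$, Theorem \ref{thm:lower} gives $\Rex\ge c(d^{5/2}+d^2B^{1/3})$. Taking $B=0$ shows $b\ge5/2$. Now take $B=d^s$ with $3(b-2)<s\le3$. Then $2+s/3>b$, so $a+s/2\ge2+s/3$. Let $s$ decrease to $3(b-2)$.
\end{proof}

\section{Analysis}

We first analyze the algorithm. We then construct the adversary and bound the information that it leaks.

\subsection{Analysis of the algorithm}

With our choice of $\eta$, Lemma \ref{lem:est} gives
\begin{equation}\label{eq:var}
\eta^2\,\E_t\|A\Gamma_tA'\|_F^2\le\frac{\eta\nu_t\lambda_t}{400\,dk}\,\|A\|_F^2\|A'\|_F^2.
\end{equation}
Write $\nu_t^+=\|V_t^+\|_F^2$. Expand the square, and use \eqref{eq:var} and $\tr(V_t^\top L_tV_t)\ge\nu_t(\lambda_t-\gamma)$, to get
\begin{equation}\label{eq:norm}
\E_t\nu_t^+\le\nu_t(1-\eta\lambda_t+2\eta\gamma).
\end{equation}
Thus $V_t$ shrinks when the learner suffers loss. The next lemma limits how often it can shrink enough to trigger a restart. The restarts divide the $T$ rounds into \emph{epochs}.

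\begin{lemma}\label{lem:restart}
The number $N$ of epochs satisfies $\E N\le10+12\eta dB/k$.
\end{lemma}
\begin{proof}
Let $u$ be the vector in the definition of the budget, and put
\[
\phi(V)=\max_{z\in\real^k}\bigl\{1-\|u-Vz\|^2-\|z\|^2\bigr\}=u^\top VV^\top(I+VV^\top)^{-1}u.
\]
Then $0\le\phi(V)\le\|V\|_F^2$. Fix a round and write $\phi=\phi(V_t)$. Let $z$ be the maximizer and $r=u-V_tz$. Optimality gives $V_t^\top r=z$, so $1=\|r\|^2+2\|z\|^2+\|V_tz\|^2$. Hence $\|r\|\le1$ and $\|z\|^2\le\phi$.

Using the same $z$ for $V_t^+$ gives
\[
\phi(V_t^+)\ge\phi-X-Y,\qquad X=2\eta\,r^\top\Gamma_tz,\qquad Y=\eta^2\|\Gamma_tz\|^2.
\]
Since $L_t\succeq0$, we have $4a^\top L_tb\le(a+b)^\top L_t(a+b)$ for all $a,b$. Apply this to $r$ and $V_tz$, and use \eqref{eq:var}:
\[
\E_tX\le\frac\eta2\,u^\top L_tu,\qquad
\E_tX^2\le\frac{4\phi}{d}\cdot\frac{\eta\nu_t\lambda_t}{400k},\qquad
\E_tY\le\phi\cdot\frac{\eta\nu_t\lambda_t}{400k}.
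\]
Let $\mu=k/(2d)$ and $\psi(V)=\mu/(\mu+\phi(V))$. Put $D=\min\{X+Y,\phi\}$, so that $\phi(V_t^+)\ge\phi-D\ge0$. We have $|D|\le|X|+\min\{Y,\phi\}$, and hence $D^2\le2X^2+2\phi Y$. Therefore
\[
\psi(V_t^+)-\psi(V_t)\le\frac{\mu D}{(\mu+\phi)(\mu+\phi-D)}
\le\frac{\mu D+D^2}{(\mu+\phi)^2}
\le\frac{\mu X+(\mu+2\phi)Y+2X^2}{(\mu+\phi)^2}.
\]
Take expectations, and use $(\mu+2\phi)\phi\le2(\mu+\phi)^2$ and $4\mu\phi\le(\mu+\phi)^2$:
\begin{equation}\label{eq:psi}
\E_t\psi(V_t^+)-\psi(V_t)\le\frac{\eta d}{k}\,u^\top L_tu+\frac{6\eta\nu_t\lambda_t}{400k}.
\end{equation}

Now condition on the past just before the fresh matrix $V$ of some epoch is drawn. The sums below run over that epoch. We have $\phi(V)=\|V^\top u\|^2/2$, which has mean $\mu$ and second moment $k(k+2)/(4d(d+2))\le3\mu^2$. By Cauchy--Schwarz,
\[
1-\E\psi(V)=\E\frac{\phi(V)}{\mu+\phi(V)}\ge\frac{\mu^2}{\mu^2+3\mu^2}=\frac14.
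\]
Multiply \eqref{eq:norm} for the $j$th round of the epoch by $(1+2\eta\gamma)^{-j}$ and telescope. Since $\eta\gamma T=1/1200$ and $\|V\|_F^2=k$, this gives $\E\sum\eta\nu_t\lambda_t\le2k$.

At a restart, $\phi(V_t^+)\le\mu/8$, so $\psi(V_t^+)\ge8/9$. Summing \eqref{eq:psi} and applying Markov's inequality, the epoch ends in a restart with probability at most
\[
\frac98\Bigl(\frac34+\frac{12}{400}+\frac{\eta d}{k}\,\E\sum u^\top L_tu\Bigr)
\le0.9+\frac{9\eta d}{8k}\,\E\sum u^\top L_tu.
\]
Summing over epochs yields $\E N-1\le0.9\,\E N+9\eta dB/(8k)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\theta=k/(16d)$, so that $\nu_t\ge\theta$ in every round. By concavity and \eqref{eq:norm},
\[
\E_t\log(\nu_t^++\theta)\le\log(\nu_t+\theta)-\eta\lambda_t/2+2\eta\gamma.
\]
Over one epoch this potential falls by at most $\log((k+\theta)/\theta)\le\log(17d)$. Hence
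\[
\E\sum_t\ell_t\le\E\sum_t\lambda_t\le4\gamma T+\frac2\eta\log(17d)\,\E N.
\]
Substitute Lemma \ref{lem:restart}, $\gamma T=d\sqrt{kT}$ and $1/\eta=1200d\sqrt{kT}$.
\end{proof}

\subsection{Construction of the adversary}

Let $n=\lfloor d/2\rfloor$ and $m=d-n$. All three lower bounds follow from the next statement. Its parameters are chosen in Appendix \ref{app:tune}.

\begin{proposition}\label{prop:main}
There are universal constants $c_0\in(0,1/4)$ and $\Lambda_0>1$ with the following property. Let the real numbers $M,k,\Lambda$ satisfy
\[
1\le M\le T/2,\quad 1\le k\le c_0n,\quad \Lambda\ge\Lambda_0,\quad \log T\le c_0n,\quad \Lambda M^2\le c_0kn^2T.
\]
Assume also that $T\le c_0n^3\log\Lambda$ under exact feedback, or that $M\le c_0n^3\log\Lambda$ under one-bit feedback. Then for every learner there are an environment and a unit vector $u$ such that $\E\sum_t\ell_t\ge M/2000$ and, on every play of the game,
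\[
\sum_tu^\top L_tu\le\begin{cases}0&\text{if }k=1,\\ 30Mk/n+4&\text{if }k>1.\end{cases}
\]
\end{proposition}

The hypotheses force $n\ge1/c_0$, so we may treat $n$ as large. Put $p=M/T\le1/2$, and write actions as $w=(x,y)\in\real^n\times\real^m$.

\paragraph{The hidden parameters.} Draw $\xi\sim\mathcal N(0,I_n/n)$. Independently, draw $G\in\real^{m\times n}$ from a smooth density $\pi_1$ supported in $\{\|G\|\le1\}$ and satisfying
\begin{equation}\label{eq:prior}
\E\|\nabla\log\pi_1(G)\|_F^2\le Cm^2n.
\end{equation}
Appendix \ref{app:smooth} gives such a density. The comparator is $u=(\xi,G\xi)/\|(\xi,G\xi)\|$.

\paragraph{The losses.} Each round is independently \emph{rare} with probability $p$ and \emph{common} otherwise. Let $Z_t$ be independent variables with density $3(1-z)^2$ on $[0,1]$, so that $\E Z_t=1/4$. Given orthogonal projections $P_t\preceq Q_t$ on $\real^n$, specified below, define $L_t$ by
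\begin{equation}\label{eq:loss}
w^\top L_tw=\frac{Z_t}{25}\times
\begin{cases}
\|Gx-y\|^2&\text{in a common round},\\[1mm]
\Bigl\|x-\dfrac{\ip{x}{P_t\xi}}{\|P_t\xi\|^2}\,Q_t\xi\Bigr\|^2&\text{in a rare round}.
\end{cases}
\end{equation}
If $\|\xi\|\le2$ and $\|P_t\xi\|\ge1/2$, then $0\preceq L_t\preceq I$. The comparator then pays nothing in a common round and at most $\|(I-Q_t)\xi\|^2$ in a rare one. Note that the rare loss does not depend on $\xi$ when $P_tx=0$.

Let $\hat x_t=x_t/\|x_t\|$, or a fixed unit vector if $x_t=0$, and put $\delta_t=\|P_t\hat x_t\|$. Call round $t$ \emph{regular} if
\begin{equation}\label{eq:regular}
\|\xi\|\le2,\qquad\|P_t\xi\|\ge1/2,\qquad|\ip{\hat x_t}{P_t\xi}|\le10^{-3}.
\end{equation}
The next lemma, proved in Appendix \ref{app:smooth}, extends the rare loss smoothly to the other values of $\xi$.

\begin{lemma}\label{lem:cutoff}
There is a smooth function $q_t:\real^n\to[1/2,3/2]$, determined by $(\hat x_t,P_t,Q_t)$ and constant outside a compact set, with two properties. Under \eqref{eq:regular}, the rare loss of $w_t$ equals $Z_t\|x_t\|^2q_t(\xi)/25$. For every $\xi$,
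\[
\|\nabla q_t(\xi)\|\le C\bigl(|\ip{\hat x_t}{P_t\xi}|+\delta_t|\ip{\hat x_t}{Q_t\xi}|\bigr).
\]
\end{lemma}

\paragraph{An auxiliary game.} In this game the learner is told the type of each round after acting, and receives the following observation.
\begin{itemize}
\item In a common round, it sees $Z_t\|Gx_t-y_t\|^2$ under exact feedback. Under one-bit feedback it sees a bit with mean $\|Gx_t-y_t\|^2/100$.
\item In a rare round, it sees $Z_tq_t(\xi)$ in both models.
\end{itemize}
Any learner for the real game can be run here. Multiply a real-valued observation by $1/25$ in a common round and by $\|x_t\|^2/25$ in a rare round, and draw a bit with that mean if one is needed. In regular rounds this reproduces the feedback from \eqref{eq:loss}.

Let $H_t$ be the record of actions, types and observations in the first $t$ rounds of the auxiliary game. From now on, $\E_t$ conditions on $(H_{t-1},w_t)$. The projections $P_t,Q_t$ will be functions of $H_{t-1}$, so each factor of the likelihood involves only one of $G$ and $\xi$. Thus \emph{$G$ and $\xi$ are independent given $(H_{t-1},w_t)$}, and their posterior depends only on $H_{t-1}$.

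Let $\pi_t$ be the posterior density of $G$. Let $f_t$ be the posterior density of $\xi$ relative to its prior. Define
\begin{align*}
J_t&=m^{-2}\,\E_t\bigl[(\nabla\log\pi_t(G))^\top\,\nabla\log\pi_t(G)\bigr],\\
K_t&=n^{-1}\,\E_t\bigl[\nabla\log f_t(\xi)\,(\nabla\log f_t(\xi))^\top\bigr],\\
\rho_t&=\E_t\|Gx_t-y_t\|^2\in[0,2].
\end{align*}
Both matrices are $n\times n$ and are functions of $H_{t-1}$. Initially $K_1=0$, and $\log\det J_1\le\tr J_1\le Cn$ by \eqref{eq:prior}.

\paragraph{The projections and the stopping rule.} Let $Q_t$ project onto the span of the eigenvectors of $K_t$ with eigenvalue at most $1$. Let $P_t$ project onto the intersection of this space with the span of the eigenvectors of $J_t$ with eigenvalue at most $\Lambda$. The auxiliary game ends after the first round $\tau$ for which one of the following holds:
\[
\text{(a) }\sum_{t\le\tau}(\rho_t+p)\ge M;\qquad
\text{(b) }\log\det J_{\tau+1}>\frac n4\log\Lambda;\qquad
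\text{(c) }\tr K_{\tau+1}>k.
\]
Rule (a) ensures that $\tau\le T$ and $\sum_{t\le\tau}\rho_t\le M+2\le3M$. We take $\Lambda_0$ large enough that $\log\det J_1\le\frac n{80}\log\Lambda_0$.

\subsection{Analysis of the adversary}

We first record how an observation changes the posterior. The density of $o=Z_tq$ is $3(q-o)_+^2/q^3$. For $o>0$ this is a $C^1$ function of $q\ge0$. Its logarithmic derivative in $q$ is $\zeta/q$, where $\zeta=(3Z_t-1)/(1-Z_t)$. Direct integration gives
\begin{equation}\label{eq:score}
\E\zeta=0,\qquad\E\zeta^2=3.
\end{equation}
Real-valued observations are almost surely positive, and the Bernoulli likelihoods are polynomials in $G$. So $\pi_t$ is $C^1$ with compact support, and $f_t$ is $C^1$ and constant outside a compact set. Their gradients vanish wherever they do. This justifies the integrations by parts below. Finiteness of $J_t$ and $K_t$ follows inductively from the same calculations.

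\begin{lemma}\label{lem:G}
For $t\le\tau$, we have $J_t\succeq I$ and $\rho_t\ge x_t^\top J_t^{-1}x_t$. Moreover,
\[
\E_t\log\det J_{t+1}-\log\det J_t\le
\begin{cases}48/n^2&\text{under exact feedback},\\ \rho_t/n^2&\text{under one-bit feedback}.\end{cases}
\]
\end{lemma}
\begin{proof}
Fix vectors $x,y,a$ and a smooth map $h:\real^m\to\real^m$, and put $r=Gx-y$. The vector field $G\mapsto h(r)a^\top$ has divergence $\ip xa\,(\operatorname{div}h)(r)$. Integration by parts and Cauchy--Schwarz give
\begin{equation}\label{eq:ibp}
\ip xa\,\E_t\operatorname{div}h(r)=-\E_t\bigl[h(r)^\top(\nabla\log\pi_t)\,a\bigr]
\le m\sqrt{a^\top J_ta\;\E_t\|h(r)\|^2}.
\end{equation}
Take $h(r)=r$, $y=0$ and a unit vector $x=a$. Since $\|G\|\le1$, we get $a^\top J_ta\ge1$. Thus $J_t\succeq I$.

Next take $(x,y)=w_t$. If $x=0$, the observation does not depend on $G$ and the remaining claims are trivial. Otherwise set $a=J_t^{-1}x$ and $\kappa=x^\top J_t^{-1}x$, so that $\ip xa=a^\top J_ta=\kappa$. With $h(r)=r$, inequality \eqref{eq:ibp} gives $\kappa\le\rho_t$.

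Now take $h(r)=r/(\|r\|^2+s)$ with $s>0$. Then $\operatorname{div}h\ge(m-2)/(\|r\|^2+s)$ and $\|h\|^2\le1/(\|r\|^2+s)$. Substituting in \eqref{eq:ibp} and letting $s\downarrow0$ gives the Hardy-type inequality
\begin{equation}\label{eq:hardy}
\kappa\,\E_t\|r\|^{-2}\le m^2/(m-2)^2\le4.
\end{equation}

By Bayes' rule, $\nabla\log\pi_{t+1}=\nabla\log\pi_t+S$, where $S$ is the gradient in $G$ of the new log-likelihood. In a rare round $S=0$. In a common round there are two cases.
\begin{itemize}
\item Under exact feedback, $S=2\zeta\,rx^\top/\|r\|^2$. By \eqref{eq:score} and \eqref{eq:hardy}, $\E_tS^\top S\preceq48\,xx^\top/\kappa$.
\item Under one-bit feedback, the mean is $b=\|r\|^2/100\le1/50$, with $\nabla b=rx^\top/50$. Given $G$, the second moment of $S$ is $(\nabla b)^\top\nabla b/(b(1-b))\preceq xx^\top$.
\end{itemize}
In each case $S$ has mean zero given $(G,H_{t-1},w_t)$. Hence $\E_tJ_{t+1}=J_t+m^{-2}\E_tS^\top S$. By concavity, the expected increase of $\log\det$ is at most $m^{-2}\tr(J_t^{-1}\E_tS^\top S)$. This is at most $48/m^2$ in the first case and $\kappa/m^2$ in the second.
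\end{proof}

Lemma \ref{lem:G} has two consequences for $t\le\tau$. First, $J_t$ has at most $n/4$ eigenvalues above $\Lambda$, by rule (b) and $J_t\succeq I$. By rule (c), $K_t$ has at most $k\le n/4$ eigenvalues above $1$. So
\begin{equation}\label{eq:rank}
\operatorname{rank}P_t\ge n/2.
\end{equation}
Second, exploring the range of $P_t$ is costly. If $\|x_t\|\ge1/2$, then $\rho_t\ge\|P_tx_t\|^2/\Lambda\ge\delta_t^2/(4\Lambda)$. If $\|x_t\|<1/2$, then $\rho_t\ge(\|y_t\|-\|x_t\|)^2\ge1/8$. In either case,
\begin{equation}\label{eq:cost}
\delta_t^2\le8\Lambda\rho_t,\qquad\rho_t+p\|x_t\|^2\ge(\rho_t+p)/5.
\end{equation}

\begin{lemma}\label{lem:xi}
For $t\le\tau$,
\[
\E_t\|(I-Q_t)\xi\|^2\le3k/n,\qquad\E_t\tr K_{t+1}\le\tr K_t+Cp\,\delta_t^2/n^2.
\]
\end{lemma}
\begin{proof}
For a unit vector $a$, let $s=n\E_t\ip a\xi^2$. Gaussian integration by parts gives
\[
s=1+\E_t\bigl[\ip a\xi\ip a{\nabla\log f_t}\bigr]\le1+\sqrt{s\,a^\top K_ta}\le1+\tfrac12\bigl(s+a^\top K_ta\bigr).
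\]
Thus $n\E_t\xi\xi^\top\preceq2I+K_t$. The first claim follows because $\operatorname{rank}(I-Q_t)\le\tr K_t\le k$.

Both $Q_t\hat x_t$ and $P_t\hat x_t$ lie in the range of $Q_t$, where $K_t\preceq I$. Therefore $\E_t\ip{\hat x_t}{Q_t\xi}^2\le3/n$ and $\E_t\ip{\hat x_t}{P_t\xi}^2\le3\delta_t^2/n$. Lemma \ref{lem:cutoff} now gives $\E_t\|\nabla q_t\|^2\le C\delta_t^2/n$.

A common round leaves $f_t$ unchanged. A rare round adds $\zeta\nabla q_t/q_t$ to $\nabla\log f_t$. By \eqref{eq:score}, the expected increase of $\tr K_t$ is $(3p/n)\,\E_t[\|\nabla q_t\|^2/q_t^2]$. Since $q_t\ge1/2$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We show that four events in the auxiliary game each have probability at most $1/10$ when $c_0$ is small. We then pass to the real game.

\emph{Rule (b) applies.} Sum the drift bound of Lemma \ref{lem:G} up to the bounded stopping time $\tau$. The total expected drift is at most $48T/n^2$ under exact feedback and $3M/n^2$ under one-bit feedback. In both cases,
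\[
\E\log\det J_{\tau+1}\le(1/80+48c_0)\,n\log\Lambda.
\]
Since $\log\det J_{\tau+1}\ge0$, Markov's inequality gives the claim.

\emph{Rule (c) applies.} By Lemma \ref{lem:xi} and \eqref{eq:cost},
\begin{equation}\label{eq:K}
\E\tr K_{\tau+1}\le\frac{Cp\Lambda}{n^2}\,\E\sum_{t\le\tau}\rho_t\le\frac{C\Lambda M^2}{n^2T}\le\frac k{10}.
\end{equation}
Apply Markov's inequality again.

\emph{The comparator pays too much.} Let $D_t$ be the sum of $\|(I-Q_s)\xi\|^2$ over rare rounds $s\le t$. Lemma \ref{lem:xi} gives $\E D_\tau\le pT\cdot3k/n=3Mk/n$. So $\PP[D_\tau>30Mk/n]\le1/10$.

\emph{Some round $t\le\tau$ is not regular.} This event $\mathcal I$ is determined by $(\xi,H_\tau)$. The Gaussian logarithmic Sobolev inequality \cite{Gross} states that a law with density $f$ relative to $\mathcal N(0,I/n)$ has relative entropy at most $\E_f\|\nabla\log f\|^2/(2n)$. Applying it to the final posterior and using \eqref{eq:K} bounds the mutual information:
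\[
I(\xi;H_\tau)\le\tfrac12\E\tr K_{\tau+1}\le c_0n.
\]
Let $\mathbb Q$ be the product of the laws of $\xi$ and $H_\tau$. For a fixed history, \eqref{eq:rank} and the Gaussian and chi-squared tail bounds show that each round violates \eqref{eq:regular} with prior probability at most $4e^{-c_1n}$. Here $c_1>0$ is universal. Hence $\mathbb Q[\mathcal I]\le4Te^{-c_1n}\le e^{-c_1n/2}$. The data processing inequality gives
\[
\PP[\mathcal I]\le\frac{I(\xi;H_\tau)+\log2}{\log(1/\mathbb Q[\mathcal I])}\le\frac{2(c_0n+\log2)}{c_1n}\le\frac1{10}.
\]

\emph{The real game.} The real environment knows $(G,\xi)$ and keeps the auxiliary history. It plays \eqref{eq:loss} in round $t$ as long as the auxiliary game has not ended, all earlier rounds were regular, and
\[
\|\xi\|\le2,\qquad\|P_t\xi\|\ge1/2,\qquad D_{t-1}\le30Mk/n.
\]
Once a condition fails, it plays zero matrices forever. It does the same on the null set of histories where $J_t$ or $K_t$ is undefined. None of these conditions involves $w_t$, so the environment is admissible.

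The comparator pays at most $30Mk/n+4$, since the last increment of $D_t$ is at most $\|\xi\|^2\le4$. If $k=1$, then $\tr K_t\le1$ forces $Q_t=I$, and the comparator pays nothing.

Let $\mathcal A_t$ be the event that $t\le\tau$, rounds $1,\dots,t$ are regular, and $D_{t-1}\le30Mk/n$. Under the natural coupling, the two games agree through round $t$ on $\mathcal A_t$. This event is determined by $(\xi,H_{t-1},w_t)$, and given these variables $G$ still has density $\pi_t$. Using $\E Z_t=1/4$, $q_t\ge1/2$ and \eqref{eq:cost},
\[
\E\ell_t\ge\frac1{100}\,\E\Bigl[\mathbf 1_{\mathcal A_t}\Bigl((1-p)\rho_t+\frac p2\|x_t\|^2\Bigr)\Bigr]
\ge\frac1{1000}\,\E\bigl[\mathbf 1_{\mathcal A_t}(\rho_t+p)\bigr].
\]
With probability at least $6/10$, none of the four events occurs. Then $\mathcal A_t$ holds for all $t\le\tau$, and the game ends by rule (a). Hence $\E\sum_t\ell_t\ge M/2000$. Some fixed value of $(G,\xi)$ attains at least this average, and it fixes both the environment and $u$.
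\end{proof}

\subsection{Computational cost}

Algorithm 1 takes $O(dk)$ time per round, apart from drawing fresh matrices. To sample, write $v(g,h)=A(g,h)$ for a matrix $A$ with rows $a_j$. Choose $j$ with probability $\|a_j\|^2/(1+\gamma)$. Then draw a standard Gaussian vector and replace its component along $a_j$ by a $\chi_3$ variable with a random sign. The resulting density relative to the Gaussian is $\sum_j\ip{a_j}{(g,h)}^2/(1+\gamma)$, as required.

\section{Discussion}

\paragraph{Exact feedback at long horizons.} We have not determined $\Rex$ when $B<d^3<T$. There it lies between $\Omega(d^{5/2}+d^2B^{1/3})$ and $\widetilde O(\min\{\Psi(T,B),d^3\})$. Lemma \ref{lem:G} shows where the two models separate. With one-bit feedback, information about $G$ is proportional to the loss incurred. With exact feedback, a tiny loss can be as informative as a large one, so our argument hides $G$ for only about $d^3$ rounds.

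\paragraph{Weaker adversaries.} Our adversary adapts its projections to the history, as the model of \cite{KN} allows, and its matrices have rank of order $d$. The first-order rates for oblivious adversaries and for low-rank losses may be smaller.

\paragraph{Tuning.} The rank in Corollary \ref{cor:upper} depends on $B$, as does the learning rate behind \eqref{eq:KN}. We do not know whether $\Psi$ is attainable without knowledge of $B$, or whether the factor $\log d$ is necessary.

\appendix
\section{Omitted proofs}

\subsection{The proof of Lemma \ref{lem:est}}\label{app:est}

Drop the index $t$, and let $\E_0$ denote expectation under the standard Gaussian law of $(g,h)$. We have $\E_0\|v\|^2=1+\gamma$, so the sampling density is normalized. Also $\E_0v^\top Lv=\lambda$. Given $(g,h)$, the observation has mean $v^\top Lv/\|v\|^2$. Hence, for any polynomial $F$,
\[
\E_t[o\,F(g,h)]=\frac{\E_0[v^\top Lv\;F(g,h)]}{1+\gamma}.
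\]
Taking $F=1$ gives $\E_t\ell\le\lambda$. For $F=hg^\top$, only the cross term $2\sqrt{\gamma/(d\nu)}\,h^\top LVg$ of $v^\top Lv$ contributes. Its contribution to the numerator is $2\sqrt{\gamma/(d\nu)}\,LV$, so $\E_t\Gamma=LV$.

Finally take $F=\|Ah\|^2\|A'^\top g\|^2$. Every nonnegative quadratic form $U$ in a centered Gaussian vector satisfies $\E_0U^2\le3(\E_0U)^2$. By Cauchy--Schwarz and the independence of $g$ and $h$ under $\E_0$,
\[
\E_0[v^\top Lv\;F]\le3\sqrt3\,\lambda\|A\|_F^2\|A'\|_F^2.
\]
Since $o^2\le o$ and $3\sqrt3(1+\gamma)/4\le3$, the last claim follows. \qed

\subsection{The prior and the proof of Lemma \ref{lem:cutoff}}\label{app:smooth}

\paragraph{The prior.} Let $\varphi$ be the density of an $m\times n$ matrix with independent $\mathcal N(0,1/(100m))$ entries. A standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt n$, so $\E_\varphi\|G\|\le1/5$ and $\PP_\varphi[\|G\|\le2/5]\ge1/2$.

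By mollifying a Lipschitz function of $\|G\|$, choose a smooth $\chi$ with values in $[0,1]$ and $\|\nabla\chi\|_F\le C$ that equals $1$ for $\|G\|\le2/5$ and $0$ for $\|G\|\ge1$. Let $\pi_1\propto\chi^2\varphi$. The normalizing constant is at least $1/2$, so
\[
\E\|\nabla\log\pi_1\|_F^2\le2\,\E_\varphi\|2\nabla\chi-100m\chi G\|_F^2\le Cm^2n.
\]

\paragraph{The smooth extension.} Drop the index $t$. Put $\alpha=\ip{\hat x}{Q\xi}$, $\beta=\ip{\hat x}{P\xi}$ and $b=\beta/\|P\xi\|^2$. Then
\[
\|\hat x-b\,Q\xi\|^2=1+F,\qquad F=-2\alpha b+\|Q\xi\|^2b^2.
\]
Let $\chi(\xi)\in[0,1]$ now be a product of fixed smooth cutoffs in $\|\xi\|^2$, $\|P\xi\|^2$ and $\beta$. Choose it to equal $1$ under \eqref{eq:regular} and to have support in
\[
\{\|\xi\|\le3,\ \ \|P\xi\|\ge1/4,\ \ |\beta|\le2\cdot10^{-3}\}.
\]
Then $\|\nabla\chi\|\le C$. Set $q=1+\chi F$, with $q=1$ outside the support of $\chi$.

On that support, $|b|\le16|\beta|$ and $|F|\le96|\beta|+2304\beta^2\le1/2$. Moreover,
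\[
\nabla b=\frac{P\hat x-2\beta P\xi/\|P\xi\|^2}{\|P\xi\|^2}.
\]
The numerator is a reflection of $P\hat x$, so $\|\nabla b\|\le16\delta$. Consequently,
\[
\|\nabla F\|\le2|b|+2|\alpha|\|\nabla b\|+6b^2+18|b|\|\nabla b\|\le C(|\beta|+\delta|\alpha|).
\]
Together with $|F|\le C|\beta|$, this gives the bound on $\nabla q$. \qed

\subsection{The proof of Theorem \ref{thm:lower}}\label{app:tune}

\paragraph{Parts (i) and (ii).} By monotonicity, we may assume $T\le d^3$ in (i). We may assume $T\le d^4$ in (ii), because $\Psi(d^4,B)\ge d^3$. In both cases the target is $c\min\{\Psi(T,B),d^3\}$.

A single round with $L_1=I-uu^\top$ and uniformly random $u$ forces regret at least $1/2$ with zero budget. So we may assume that $\min\{\Psi,d^3\}$, and hence $d$, exceeds any given constant. For a small universal $\varepsilon>0$, set
\[
\Lambda=\max\{\Lambda_0,e^{27/c_0}\},\qquad
M=\varepsilon\min\{\Psi,d^3\},\qquad
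k=\max\Bigl\{1,\frac{\Lambda M^2}{c_0n^2T}\Bigr\}.
\]
Since $M\le\varepsilon T$ and $M\le\varepsilon d^3$, we have $M^2/T\le\varepsilon^2d^3$. Thus $k\le c_0n$ for small $\varepsilon$ and large $d$. Also $c_0n^3\log\Lambda\ge27n^3\ge d^3$ and $\log T\le4\log d\le c_0n$. So all hypotheses of Proposition \ref{prop:main} hold.

If $k=1$, the comparator pays nothing and the regret is at least $M/2000$.

If $k>1$, then $M\ge c_2d\sqrt T$, where $c_2=\sqrt{c_0/\Lambda}/3$. For $\varepsilon\le c_2/2$, the bound $M\le\varepsilon d\sqrt T+\varepsilon d(BT)^{1/3}$ then implies $M\le2\varepsilon d(BT)^{1/3}$. Since $Mk/n\ge c_2$, the comparator pays at most
\[
\frac{30Mk}{n}+4\le\frac{CMk}{n}\le\frac{CM^3}{d^3T}\le C\min\{\varepsilon^3B,\ \varepsilon^2M\},
\]
with $C$ independent of $\varepsilon$. For small $\varepsilon$, this is at most $\min\{B,M/4000\}$. The environment therefore has budget $B$, and the regret is at least $M/4000$.

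\paragraph{Part (iii).} If $c$ is small enough, the condition $d^5\le T\le e^{cd}$ forces $d$ to be large and gives $\log T\le c_0n$. Take $k=1$, $\Lambda=T^{1/10}$ and $M=c_0n^3\log\Lambda$. Then $\Lambda\ge\Lambda_0$ and $1\le M\le T/2$. Using $\log^2\Lambda\le\Lambda$ and $n^4\le T^{4/5}$,
\[
\Lambda M^2\le c_0^2\Lambda^2n^6\le c_0n^2T.
\]
Proposition \ref{prop:main} gives an environment with zero budget and regret at least $M/2000\ge c\,d^3\log T$. \qed

\end{document}
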